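\documentclass{article}

\usepackage{latexsym,amsmath,amssymb}

\def\FF{\mathcal F} \def\TT{\mathcal T} \def\UU{\mathcal U}
\def\NNN{\mathbb N} \def\BBB{\mathbb B}
\def\eps{\varepsilon}

\newtheorem{nummer}{\hspace*{-0.33em}}[section]
\newenvironment{definition}{\begin{nummer}{\bf Definition.} \begin{rm}}{\end{rm}\end{nummer}}
\newenvironment{lemma}{\begin{nummer}{\bf Lemma.}}{\end{nummer}}
\newenvironment{theorem}{\begin{nummer}{\bf Theorem.}}{\end{nummer}}
\newenvironment{corollary}{\begin{nummer}{\bf Corollary.}}{\end{nummer}}
\newenvironment{proof}{\noindent{\bf Proof.} \rm}{\ \nolinebreak\hfill$\Box$\vspace{2ex}}

\title{How Complex Must a General\\ Reinforcement Learner Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Legg showed that about $n$ bits of program are necessary and
sufficient to learn to predict every sequence of complexity at most
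$n$, and that a constant number of bits suffices when the sequences
are quick to compute.  We determine the corresponding quantity for
average reward reinforcement learning.  Consider all pairs of a
computable environment and a reference policy that together have a
description of at most $n$ bits.  With high probability, an agent must
earn a lower limiting average reward within $\eps$ of what the
reference policy secures from every history.  For $0<\eps<1$ and
$k=\lceil 1/\eps\rceil$, the shortest deterministic agent that does so
has length $kn\pm O(k\log kn)$.  If the pairs must obey a fixed,
sufficiently large polynomial time bound, the length is $(k-1)n$ with
the same error term, and randomisation saves at most about $n$ further
bits.  For $\eps=0$ the length is $2^{n\pm O(\log n)}$.  The lower
bounds use only deterministic environments and allow the agent
unlimited computation and learning time.
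\end{abstract}

\section{Introduction}

Must an agent that does well in all simple worlds be much more complex
than any of them?  For passive prediction the answer is no.
Legg~\cite{Legg:06}, seeking a computable counterpart of Solomonoff
induction~\cite{Solomonoff:64}, proved that the shortest predictor for
all sequences of complexity at most $n$ has length $n$, up to a
logarithmic term.  He also located the reason that even this much is
needed.  Some simple sequences take extremely long to compute, and once
these are excluded a single short program learns all the others.

His wider concern was with intelligent systems, and he observed that
the lower bound passes to reinforcement learning, which contains
prediction as a special case.  This leaves two questions.  Are $n$ bits
still enough when the learner's actions affect its world?  And does a
short general learner exist if the worlds are quick to compute?

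We answer both in the negative and find the true length.  The standard
of success is modest.  An agent is compared only with simple policies,
and only with the long run average reward that such a policy can secure
whatever has happened before it takes control.  The agent may fall
short of this by $\eps$, and may take as long as it likes to learn.
When the environment and the reference policy jointly have complexity
at most $n$, the shortest deterministic agent has the following length.
Here $0<\eps<1$ is fixed and $O(\log n)$ terms are omitted.
\begin{center}
\begin{tabular}{lcc}
 & no time bound & time bounded\\ \hline
prediction \cite{Legg:06} & $n$ & $0$\\
reinforcement learning & $\lceil 1/\eps\rceil\, n$ &
  $(\lceil 1/\eps\rceil-1)\, n$
\end{tabular}
\end{center}
Slow computation accounts for $n$ bits in both rows.  In the second row
there is a further cost that no time bound removes, and at $\eps=0$ it
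becomes exponential in $n$.

Benchmarks that hold from every history have been studied before.
De~Farias and Megiddo~\cite{Farias:06} compete with the value that an
expert attains from every history at a uniform rate.  Ryabko and
Hutter~\cite{Ryabko:08} call a policy worst-case self-optimizing if its
lower limiting average reward reaches the best value that remains
available after every history.  They construct such policies for
countable classes of environments that permit fast recovery from bad
actions.  Our criterion is theirs with a tolerance, a small probability
of failure and a simple comparator, and we assume no rate of recovery.
Neither work concerns program length.  Lattimore and
Hutter~\cite{Lattimore:11} use Legg's diagonal argument to show that,
with discounting, no deterministic computable policy is weakly
asymptotically optimal in all computable environments.  That argument
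writes the agent into the environment, and so cannot give a lower bound
above the complexity of the environment.  To go further, the $n$-bit
environments have to cooperate in defeating far more agents than there
are environments.

\section{Preliminaries}

Let $\BBB:=\{0,1\}$, and let logarithms be to base~2.  Programs are
binary strings, run on a fixed universal machine $\UU$ that receives
its input on a separate tape.  We assume that $\UU$ simulates any other
machine, with polynomial loss of time, when a fixed prefix is added to
the program.  A \emph{randomised} program may also read fair coin
flips.  Programs are deterministic unless stated otherwise, and
throughout $n\geq 2$.

In cycle $t$ the learner takes an action $a_t\in\BBB$ and receives a
reward $r_t\in\BBB$.  A \emph{history} of length $t$ is a string
$h=a_1r_1\ldots a_tr_t$, and a \emph{play} is an infinite sequence of
this form.  The \emph{value} of a play is
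\[
V:=\liminf_{t\to\infty}\frac{r_1+\cdots+r_t}{t}.
\]

\begin{definition}
An {\bf environment} $\mu$ maps each history and next action to a
rational number, the probability that the next reward is~1.  It is
{\bf deterministic} if this is always 0 or~1.  A {\bf policy} maps each
history to an action.  An {\bf agent} is a program that computes a
policy.
\end{definition}

We write $\mu(h)$ for the probability of the rewards in $h$ given its
actions, and call $h$ \emph{possible} if $\mu(h)>0$.  The distribution
of the play when policy $p$ acts in $\mu$ is written $\mu^p$.

No learner can be expected to match what a well informed policy earns
from the first cycle, since the first action might decide all later
rewards.  We therefore credit a policy only with what it can earn after
any beginning.

\begin{definition}
The {\bf guarantee} $G(\mu,\pi)$ is the largest $v\in[0,1]$ such that,
for every possible history $h$, if $\pi$ takes control after $h$ then
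$V\geq v$ with probability~1.
\end{definition}

\begin{definition}
A {\bf task} is a pair $(\mu,\pi)$ of an environment and a
{\bf reference policy}.  A program for the task computes both functions
on all inputs.  Let $\TT_n$ be the set of tasks that have a program of
length at most $n$.  Let $\TT^\tau_n$ be the set of tasks that have such
a program $q$ which halts within $\tau(|q|+t)$ steps on all inputs whose
history has length~$t$.
\end{definition}

The time bound $\tau$ is any fixed computable function with
$\tau(m)\geq(m+2)^{c_0}$, where $c_0$ is a sufficiently large constant
depending only on $\UU$.  In particular, $\tau$ may be a polynomial.
Constants in $O(\cdot)$ terms depend only on $\UU$ and $\tau$.

\begin{definition}
An agent $p$ is {\bf $\eps$-competent} for $\TT_n$ if for every
$(\mu,\pi)\in\TT_n$,
\[
\mu^p\big(V\geq G(\mu,\pi)-\eps\big)\;\geq\;1-2^{-n}.
\]
The length of the shortest such agent is $\dot K_\eps(\TT_n)$.  The same
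definitions apply to $\TT^\tau_n$.
\end{definition}

The agent is not told which task it faces.  In a deterministic
environment the condition simply says that $V\geq G(\mu,\pi)-\eps$.

Predicting a sequence $x_1x_2\ldots$ is the task in which $r_t=1$
exactly when $a_t=x_t$, and the reference policy plays $x_t$.  If only
these tasks are considered, then for every $0\leq\eps<1$ the required
length is $n\pm O(\log n)$ without a time bound and $O(1)$ with one
\cite[Lemmas 3.3, 4.2 and 6.2]{Legg:06}.

We use Kleene's recursion theorem and the following standard
facts~\cite{Soare:87}.  Here $\emptyset'$ is the halting problem and
$\emptyset''$ is the halting problem for machines with oracle
$\emptyset'$.
\begin{itemize}
\item[(F1)] From a procedure that enumerates a set $Z$ with oracle
$\emptyset'$, one can compute an ordinary program which prints each
element of $Z$ finitely often and each non-element infinitely often.
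\item[(F2)] A property of $z$ that is decidable with oracle
$\emptyset''$ can be written as $\forall s\geq 1:(z,s)\in Z$, where $Z$
is enumerable with oracle $\emptyset'$.
\item[(F3)] The final value of an eventually constant computable
sequence can be found, from a program for the sequence, with oracle
$\emptyset'$.
\end{itemize}

\section{Agents for simple tasks}

We begin with the upper bound.  Let $(\mu_j,\pi_j)$, $j\in J$, be a
non-empty list of at most $H:=2^{n+1}-1$ tasks.  An agent can discard
unlikely environments by comparing each with the mixture, much as
in~\cite{Ryabko:08}.  Put $\xi:=\sum_j\mu_j$, $\xi^p:=\sum_j\mu_j^p$
and $\eta:=2^{-2n-2}$, and define
\[
D(h):=\{j\in J:\mu_j(h')\geq\eta\,\xi(h')
 \mbox{ for every prefix $h'$ of $h$, including $h$}\}.
\]
Along a play this set can only shrink, so it reaches a final value
$D_\infty$.

\begin{lemma}\label{lem:test}
For every policy $p$ and every $j\in J$:
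\begin{itemize}
\item[(a)] $\mu_j^p(j\notin D_\infty)\leq 2^{-n-1}$.
\item[(b)] Let $E$ be the set of plays on which $j\in D_\infty$, the
actions eventually agree with $\pi_j$, and $V<G(\mu_j,\pi_j)$.  Then
$\xi^p(E)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), sum the inequality $\mu_j(h)<\eta\,\xi(h)$ over the histories
$h$, consistent with $p$, at which $j$ is first discarded.  None is a
prefix of another, so the sum is at most $\eta H\leq 2^{-n-1}$.

For (b), consider the plays in $E$ that extend a given history $h$ and
agree with $\pi_j$ after it.  If $h$ is impossible in $\mu_j$, they are
$\mu_j^p$-null.  Otherwise their $\mu_j^p$-probability is at most their
probability when $\pi_j$ takes control after $h$, which is zero by the
definition of $G$.  There are countably many $h$, so $\mu_j^p(E)=0$.
Now cover $E$ by disjoint cylinders, each meeting $E$, of arbitrarily
small total $\mu_j^p$-probability.  On each of these cylinders
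$\xi^p\leq\mu_j^p/\eta$.  Hence $\xi^p(E)=0$.
\end{proof}

The difficulty is to choose among the reference policies that remain.
The agent cannot keep trying them in turn, because an environment may
punish every change of policy severely.  Storing all their guarantees
would take exponentially many bits.

Instead we build a team of agents, each of which simulates all the
others.  If one member commits itself to $\pi_j$ and does badly, this
bounds the guarantee of $\pi_j$ for everyone.  We will arrange that some
member profits enough from the failures of the others to be competent.
It is then sufficient to name that member.  The combinatorial part of
the argument is a finite game.

\begin{definition}
The {\bf team game} has a set $J$ as above, a number $L\geq1$, and a
finite team.  A \emph{cell} is a pair $(p,C)$, where $p$ is a member of
the team and $\varnothing\neq C\subseteq J$.  A position consists of a
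partial assignment $f$ with $f(p,C)\in C$, and a \emph{level}
$\lambda(c)\in\{0,\ldots,L\}$ for each cell $c$, equal to 0 if $c$ is
unassigned.  Initially no cell is assigned.

In each round the team assigns one more cell.  The opponent then replies
by raising the levels of any assigned cells it chooses, possibly none.
Put
\[
m(j):=\min\big(\{L\}\cup\{\lambda(c):f(c)=j\}\big).
\]
A member $p$ is \emph{$\ell$-good} if
$\lambda(p,C)\geq\min(\ell,m(j))$ whenever $j\in C$.  The team wins as
soon as some member is $L$-good at the end of a round.
\end{definition}

Informally, $f(p,C)=j$ commits $p$ to follow $\pi_j$ whenever
$D(h)=C$.  The level is a rounded lower estimate of the resulting value,
and $m(j)$ is the worst result obtained with $\pi_j$.

\begin{lemma}\label{lem:team}
A team of $2(H+1)^L-1$ members has a winning strategy.
\end{lemma}

\begin{proof}
Put $A_\ell:=2(H+1)^\ell-1$, so that $A_\ell=(H+1)A_{\ell-1}+H$.  Call a
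member \emph{$\ell$-clean} if all its assigned cells have level at least
$\ell$.  We prove the following by induction on $\ell\leq L$.

\emph{Let $S$ be a set of $A_\ell$ members who are currently
$\ell$-clean.  There is a procedure which, whenever it is consulted in a
position where no member of $S$ is $\ell$-good, supplies a legal move in
a cell of $S$.  This holds provided that the moves made in cells of $S$
from now on are exactly those it supplies.  Arbitrary rounds in other
cells may intervene.}

Every member is 0-good, so there is nothing to do for $\ell=0$.  For
$\ell\geq1$ the procedure selects a \emph{squad} of $A_{\ell-1}$ members
of $S$ and starts the procedure for $\ell-1$ on it.  The members of $S$
who have never been in a squad form the \emph{reserve}.  When consulted,
it acts as follows.
\begin{enumerate}
\item If no member of the squad is $(\ell-1)$-good, use the move
supplied by the squad's procedure.
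\item Otherwise take an $(\ell-1)$-good member $p$ of the squad.  Since
$p$ is not $\ell$-good, there are $C$ and $j\in C$ with
$\lambda(p,C)<\ell\leq m(j)$.  If a reserve member $p'$ has an
unassigned cell $(p',C')$ with $j\in C'$, assign $j$ to that cell.
\item If there is no such cell, \emph{mark} $j$.  Replace the squad by
$A_{\ell-1}$ members of the reserve who are $\ell$-clean, start a new
procedure for $\ell-1$ on them, and return to step~1.
\end{enumerate}

No $j$ is marked twice.  Indeed, when $j$ is marked, every reserve cell
containing $j$ is already assigned.  A member recruited later is
$\ell$-clean when recruited, so its cells containing $j$ have level at
least $\ell$ from then on.  Step~2 therefore never selects $j$ again.
It follows that at most $H+1$ squads are formed.

At most $H$ reserve members fail to be $\ell$-clean at any time.  For
step~2 assigns $j$ only when every cell previously assigned $j$ has
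level at least $\ell$, and levels never fall.  So for each $j$ at most
one reserve cell assigned $j$ has level below $\ell$.

Whenever a squad is needed, the reserve has at least
$A_\ell-HA_{\ell-1}=A_{\ell-1}+H$ members, and hence enough clean ones.
The procedure thus always supplies a move, which completes the
induction.

Apply the claim with $\ell=L$ to the whole team in the initial position.
The team has a move for as long as no member is $L$-good.  Since there
are finitely many cells, it wins.
\end{proof}

To turn this strategy into agents we let them search its game tree,
guessing the opponent's replies and abandoning a guess when the rewards
contradict it.  Cycling through the branches of a tree in this way is
familiar from infinite games on finite graphs~\cite{Zielonka:98}.

\begin{theorem}\label{thm:upper}
For all $k\geq2$ and $\eps\geq1/k$,
\[
\dot K_\eps(\TT_n)\leq kn+O(k+\log n),\qquad
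\dot K_\eps(\TT^\tau_n)\leq (k-1)n+O(k+\log n).
\]
\end{theorem}

\begin{proof}
Put $L:=k-1$ and take a team of $2(H+1)^L-1$ members.

\emph{The list of tasks.}  For $\TT^\tau_n$, let $J$ consist of all
programs of length at most $n$, with late or ill-formed outputs replaced
by~0, and put $J_t:=J$ for every $t$.

For $\TT_n$, let $J$ be the set of programs of length at most $n$ that
compute tasks; we may assume it is non-empty.  We use Legg's counting
device \cite[Lemma 4.2]{Legg:06}.  Given $|J|$, let $J_t$ be the first
$|J|$ programs of length at most $n$ that are found to give well-formed
outputs on all inputs with history length at most $t$.  This search
always ends, and $J_t=J$ for all large $t$.

At time $t$ the construction below uses $J_t$ in place of $J$.  Whenever
this list changes, the tree, switches and alarms are started afresh,
while the actions already defined are kept.

\emph{The tree.}  Compute a winning strategy for the finite team game.
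Form the finite tree whose nodes are the partial games in which the team
has followed this strategy and has just moved.  A node $\nu$ carries the
current assignment $f_\nu$ and the levels $\lambda_\nu$ of the
opponent's previous reply, which are all zero at the root.  The children
of $\nu$ correspond to the replies after which no member is $L$-good.
Each internal node has a \emph{switch}, which points to one of its
children and can be advanced through them cyclically.

\emph{The alarms.}  For each cell $c=(p,C)$ and each $1\leq\ell\leq L$
there is an alarm $(c,\ell)$.  Let $E_u(c,\ell)$ be the set of plays
whose prefix $h$ of length $u$ has $D(h)=C$ and average reward below
$\ell/k$.  The alarm sounds at time $t$ if
\[
\xi^p\Big(\bigcup_{s<u\leq t}E_u(c,\ell)\Big)>\gamma:=2^{-H-n-1},
\]
where $s$ is the last time that it sounded or was started.

\emph{The agents.}  At time $t=0,1,\ldots$ the actions of all members on
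all histories shorter than $t$ have been defined.  This determines the
rational numbers needed to decide which alarms sound.  Advance every
switch that points to a node $\nu$ for which some alarm
$(c,\lambda_\nu(c))$ has just sounded.  Then follow the switches from
the root to a leaf $\nu$.  On a history $h$ of length $t$, member $p$
takes the action $\pi_j(h)$, where $j=f_\nu(p,D(h))$, or the action 0 if
this is undefined.  Each member is thus a total computable policy.

\emph{A good member.}  Consider the times after the last restart.  Let
$\lambda^*(c)$ be the largest $\ell$ such that the alarm $(c,\ell)$
sounds finitely often, or 0 if there is none.  Walk down from the root,
passing to the final target of the current node's switch for as long as
that switch is advanced only finitely often.  The walk ends at a node
$\nu$ which is a leaf or whose switch is advanced infinitely often.  At
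all large times the assignment in use extends $f_\nu$.

Let $\lambda$ equal $\lambda^*$ on the cells assigned by $f_\nu$, and 0
elsewhere.  If $\nu$ is not the root, the switch above it comes to rest,
so the alarms $(c,\lambda_\nu(c))$ sound finitely often.  Hence in every
case $\lambda\geq\lambda_\nu$, and $\lambda$ is a legal reply at $\nu$.
Suppose that this reply corresponded to a child of $\nu$.  The alarms
$(c,\lambda(c))$ sound finitely often, so the switch at $\nu$ would be
advanced from that child only finitely often.  This is impossible for a
cyclic switch that is advanced infinitely often.  Therefore some member
$p$ is $L$-good in the position $(f_\nu,\lambda)$.  Let $m(j)$ refer to
this position.

\emph{Competence.}  We first show that for every $j\in J$,
\begin{equation}\label{eq:guarantee}
G(\mu_j,\pi_j)\leq\frac{m(j)+1}{k}.
\end{equation}
This is trivial if $m(j)=L$.  Otherwise some cell $c=(p',C)$ has
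$f_\nu(c)=j$ and $\lambda^*(c)=m(j)$, so the alarm $(c,m(j)+1)$ sounds
infinitely often.  The plays that lie in infinitely many of the sets
$E_u(c,m(j)+1)$ then have $\xi^{p'}$-measure at least $\gamma$.  On
these plays $D_\infty=C\ni j$ and $V\leq(m(j)+1)/k$, and $p'$ eventually
follows $\pi_j$.  Lemma~\ref{lem:test}(b) gives~(\ref{eq:guarantee}).

Now consider a cell $c=(p,C)$ of the good member.  If $\lambda(c)\geq1$,
the alarm $(c,\lambda(c))$ is eventually silent, and so
\[
\xi^p\big(D_\infty=C\mbox{ and }V<\lambda(c)/k\big)\leq\gamma.
\]
The same holds trivially if $\lambda(c)=0$.  There are fewer than $2^H$
sets $C$.  By Lemma~\ref{lem:test}(a), outside a set of
$\mu_j^p$-probability at most $2^{-n-1}+2^H\gamma=2^{-n}$ we have
$j\in D_\infty$ and
\[
V\;\geq\;\frac{\lambda(p,D_\infty)}{k}\;\geq\;\frac{m(j)}{k}\;\geq\;
G(\mu_j,\pi_j)-\frac1k .
\]
Thus $p$ is $\eps$-competent.

The program for $p$ contains fixed code, the numbers $n$ and $k$, and
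the index of $p$ in the team, which takes $L(n+1)+1$ bits.  For $\TT_n$
it also contains $|J|$, which takes $n+1$ bits.
\end{proof}

\section{Environments that defeat short agents}

Is it really necessary to spend $n$ bits on each level of reward?  To
show that it is, we need about $2^n$ environments that between them
defeat about $2^{dn}$ programs, where $d$ is the number of levels.

Each environment will offer several arms, of which the higher ones pay
more, and will force an agent to settle on one of them.  Raising the arm
that can be relied upon defeats every agent that has already settled
lower.  A few such raises can defeat a great many agents, and this frees
the environments that were being used against them at lower levels.  The
environments are reused in the manner of a counter with $d$ digits.
Again we isolate a game.

Fix integers $d,\rho\geq1$ and put
\[
R:=2^\rho,\qquad g:=2d^2\rho,\qquad b:=2dRg,\qquad N:=db.
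\]
Note that $\log N=\rho+O(\log 2d\rho)$.

\begin{definition}
The {\bf pointer game} has $A$ players, $N$ sites and a referee.  Each
site $i$ has a pointer $v_i\in\{0,\ldots,d\}$, initially~1.  In each of
finitely or infinitely many moves, one player deposits a positive
rational mass on an \emph{arm} $x\in\NNN$ at one site.  A player's total
mass at a site is at most~1.  The referee replies by setting the
pointers, and may change them only finitely often in all.  Let
$\bar v_i$ be their final values.

A deposit on arm $x$ at site $i$ is \emph{outbid} if
$\max(x,1)<\bar v_i$.  It is \emph{unconfirmed} if $v_i\neq x$ in the
reply to that move and in all later replies.  In either case it is
\emph{lost}.
\end{definition}

Part (a) of the next lemma will be used for deterministic agents and
part (b) for randomised ones.

\begin{lemma}\label{lem:pointer}
In each of the following cases the referee has a strategy, computable
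uniformly in $d$, $\rho$ and $A$, with the stated effect.
\begin{itemize}
\item[(a)] If $A<R^d$ and all deposits have mass 1, then every player
who deposits at all the sites loses a deposit.
\item[(b)] If $A<R^{d-1}$, then every player who deposits more than
$1/2$ at each site loses mass at least $1/(4d)$ at some site.
\end{itemize}
\end{lemma}

\begin{proof}
The referee gives each site a \emph{rank} in $\{0,\ldots,d\}$,
initially~0.  The pointer is 1 at rank~0, is either 0 or 1 at rank~1,
and is $\ell$ at rank $\ell\geq2$.  Ranks and pointers change only at
certain moves, called \emph{events}.  Each player causes at most one
event.

In case (a), a player causes an event at the first of its deposits
numbered $N-b+1,\ldots,N$ that is made at a site of rank~0.  In case
(b), it causes an event as soon as it has deposited at least $1/2$ at
every site.  Let $R^e$ be the largest power of $R$ dividing $m$.  The
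$m$th event has \emph{order} $e+1$ in case (a), and $e+2$ in case (b).
By the bounds on $A$, no order exceeds~$d$.

At an event of order 1, the site of the deposit gets rank 1, and its
pointer is set to an element of $\{0,1\}$ different from the arm of the
deposit.

At an event of order $\ell\geq2$, all ranks below $\ell$ are first reset
to~0.  Call a site \emph{low} for a player if the mass that the player
has so far deposited there on arms below $\ell$ is at least $1/(4d)$.
The referee chooses at most $g$ sites which include a low site of every
player that has at least $b/2$ low sites.  It raises their ranks to
$\ell$, leaving any higher rank unchanged.  Such a choice exists and can
be found by search, because $g$ independent random sites miss a given
set of $b/2=N/(2d)$ sites with probability at most
$\exp(-g/2d)<R^{-d}$.

An event of order $\ell$ creates at most $g$ sites of rank $\ell$.  An
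event of higher order removes them all, and fewer than $R$ events of
order $\ell$ can occur without one of higher order intervening.  So
there are always fewer than $dRg=b/2$ sites of positive rank.

For $1\leq\ell\leq d$, let $s_\ell$ be the move at which the last event
of order greater than $\ell$ occurs, or 0 if there is none.  Then
$0=s_d\leq\cdots\leq s_1$, and after move $s_\ell$ no rank that is at
least $\ell$ is ever lowered.  For $2\leq\ell\leq d$, call the moves $s$
with $s_\ell<s\leq s_{\ell-1}$ \emph{period $\ell$}.  If this period is
non-empty, it ends with an event of order exactly $\ell$.

We claim that \emph{a player who by move $s_1$ has deposited at least
$1/2$ at each of more than $(d-1)b$ sites loses mass at least $1/(4d)$
at some site.}  The hypothesis forces $s_1>0$ and so $d\geq2$.  The
$d-1$ periods partition the moves up to $s_1$.  Hence there is a period
$\ell$ in which the player deposits at least $1/(2d)$ at each of more
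than $b$ sites.  More than $b/2$ of these sites finish with rank~0, and
so have pointers below $\ell$ in all replies after move $s_\ell$.
Suppose that at one of them the player deposits at least $1/(4d)$ on
arms $x\geq\ell$ during period $\ell$.  Then this mass is unconfirmed.
Otherwise all of them are low for the player at the event $s_{\ell-1}$.
After that event one of the player's low sites has rank at least $\ell$
permanently, and the mass there on arms below $\ell$ is outbid.  This
proves the claim.

In case (b) the player causes an event of order at least 2, which occurs
by move $s_1$.  The claim applies with all $N$ sites.

In case (a) the claim applies if the player's deposit number
$N-b+1=(d-1)b+1$ is made by move $s_1$.  Otherwise its last $b$ deposits
all come after $s_1$.  No rank is lowered after $s_1$, and fewer than
$b$ sites finish with positive rank, so one of these deposits is made at
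a site of rank~0.  The first such deposit is an event, necessarily of
order~1.  The pointer is set to a different arm and never changes again,
so the deposit is unconfirmed.
\end{proof}

We now realise the sites as environments.  Given $k\geq2$, put $L:=k-1$.
Say that a program \emph{fails} on a task $(\mu,\pi)$ if, when run in
$\mu$, it either stops producing actions or obtains
$V\leq G(\mu,\pi)-1/L$.  The programs considered here need not halt on
histories that they do not encounter.

\begin{theorem}\label{thm:fast}
There is a constant $c$ such that for all $n,k\geq2$, every program
shorter than $(k-1)(n-c\log kn)$ fails on some task in $\TT^\tau_n$ with
a deterministic environment and a finite-state reference policy.
\end{theorem}

\begin{proof}
Put $d:=L$ and $\rho:=\lceil n-c\log kn\rceil$.  We may assume that
$\rho\geq1$.

\emph{Choosing an arm.}  Arms are selected by the odd numbered actions.
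The even numbered actions play no part until Theorem~\ref{thm:slow}.
For a string of actions, let $y$ be the length of the last maximal block
of 1's in $a_1a_3a_5\ldots$, or 0 if there is none.  Its \emph{arm} is
$x:=\max(y-1,0)$.  A \emph{slip} is an odd position holding a~1.  The
\emph{state} is $(u,x)$, where $u$ is the position of the last slip, or
0 if there is none.  Always $x\leq u$.  A finite or infinite sequence of
actions \emph{settles in $(u,x)$} if it has finitely many slips and this
is its final state.

Let $\pi_x$ be the following policy.  At even times it plays~0.  At odd
times it plays 0 if $y=x+1$, or if $y>x+1$ and the previous odd action
was~1; otherwise it plays~1.  This is a finite-state policy, and after
any history it settles on arm~$x$.

\emph{The environments.}  Let $w$ be any program that, given $L$ and
$\rho$, prints a sequence of triples.  For each site $i$ define an
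environment $\mu_i$ as follows.  Let $(u,x)$ be the state at time $t$.
Time $t$ is \emph{bad} if the state has just changed, or if $w$ prints
$(i,u,x)$ at its $t$th computation step.  The reward $r_t$ is 1 exactly
when there is no bad time in $[\sqrt t,t]$ and
$(t\bmod L)<\max(x,1)$.

Whatever $w$ is, these environments are total and deterministic.  A bad
time $t$ makes all rewards from $t$ to $t^2$ zero.  Hence a play has
\begin{equation}\label{eq:value}
V=\min(\max(x,1),L)/L
\end{equation}
if its actions settle in a state $(u,x)$ for which $(i,u,x)$ is printed
finitely often.  Every other play has $V=0$.

\emph{The choice of $w$.}  Take as players the $R^d-1$ programs shorter
than $d\rho$.  The oracle $\emptyset'$ can decide whether the actions of
a player in $\mu_i$ settle in $(u,x)$, by asking whether that state is
reached and whether there is a later slip.  With this oracle, run the
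following stages $u=0,1,2,\ldots$.  For every player, site $i$ and
$x\leq u$ in turn, if the player's actions in $\mu_i$ settle in $(u,x)$,
let it deposit mass 1 on arm $x$ at site $i$.  The referee replies as in
Lemma~\ref{lem:pointer}(a).  At the end of stage $u$, enumerate into a
set $Z$ all the triples $(i,u',v_i)$ with $u'\leq u$, where $v_i$ is the
current pointer.

By (F1) we can compute from $w$ a program that, given $L$ and $\rho$,
prints a triple finitely often exactly when it belongs to $Z$.  By the
recursion theorem we may fix a single $w$ which itself has this
behaviour.  Two properties of $Z$ are immediate from its definition:
\begin{itemize}
\item[(i)] $(i,u,\bar v_i)\in Z$ for every $u$.
\item[(ii)] If a deposit on arm $x$ at site $i$ is made in stage $u$ and
is unconfirmed, then $(i,u,x)\notin Z$.
\end{itemize}

\emph{Every player fails.}  Our tasks are $(\mu_i,\pi_{\bar v_i})$.  By
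(i) and~(\ref{eq:value}) their guarantees are
$\max(\bar v_i,1)/L\geq1/L$.  Suppose that a player produces infinitely
many actions in every $\mu_i$.  If in some $\mu_i$ they do not settle,
its value there is~0.  Otherwise it deposits at all the sites, and so
loses a deposit at some site $i$.  If the deposit is unconfirmed, its
value in $\mu_i$ is 0 by~(ii).  If the deposit is outbid, its value is
at most $(\bar v_i-1)/L$.  In every case it fails.

\emph{Size and running time.}  A task is described by fixed code and the
numbers $L,\rho,i,\bar v_i$.  This takes $\rho+O(\log k\rho)$ bits,
which is at most $n$ if $c$ is large enough.  To compute $r_t$ it is
enough to scan the history and simulate $t$ steps of $w$.  The time is
bounded by a fixed polynomial in $t$ and the length of the description.
So the task is in $\TT^\tau_n$, provided that $c_0$ was chosen large
enough.
\end{proof}

Only the analysis uses an oracle.  The environments themselves are fast,
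and they never wait for the agents that they defeat.  It is enough that
their punishments arrive eventually.  Nor does the difficulty come from
having to identify the environment.  The proof is unchanged if each
player is handed a program for $\mu_i$ as an extra input.

Coin tossing removes at most one of the $k-1$ multiples of $n$.

\begin{theorem}\label{thm:random}
There is a constant $c$ such that for all $n\geq2$ and $k\geq3$, every
randomised program shorter than $(k-2)(n-c\log kn)$ fails with
probability greater than $1/(4k)$ on some task in $\TT^\tau_n$ with a
deterministic environment.
\end{theorem}

\begin{proof}
Repeat the previous construction with $d=L$, taking as players the
randomised programs shorter than $(d-1)\rho$ and using the strategy of
Lemma~\ref{lem:pointer}(b).  The probability that a player's actions in
$\mu_i$ settle in $(u,x)$ is the probability that this state is reached,
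less the probability that it is reached and later left.  Both terms can
be computably approximated from below, so $\emptyset'$ can compute their
difference to any accuracy.  In stage $u$ let the player deposit on arm
$x$ a non-negative rational lower bound with error at most $2^{-2u-4}$,
omitting deposits of mass zero.  The total error at a site is at most
$\sum_u(u+1)2^{-2u-4}=1/9$.

Suppose that a player fails with probability less than $1/(4L)$ on every
task.  Then in each $\mu_i$ it settles with probability greater than
$3/4$, and so deposits more than $1/2$.  By the lemma it loses mass at
least $1/(4L)$ at some site.  The lost deposits there belong to distinct
final states, and as before every run that settles in one of these
states fails.  This is a contradiction.
\end{proof}

Without a time bound we can force one more multiple of $n$.  The
reference policies are now made slow, so that an agent has to wait for
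them.  An additional rank defeats the agents that have settled by making
their wait endless.

\begin{theorem}\label{thm:slow}
There is a constant $c$ such that for all $n,k\geq2$, every program
shorter than $k(n-c\log kn)$ fails on some task in $\TT_n$ with a
deterministic environment.
\end{theorem}

\begin{proof}
We modify the proof of Theorem~\ref{thm:fast}, now with $d:=L+1=k$.  The
players are again the programs shorter than $d\rho$.  Besides $w$ we use
a program for a partial function $\kappa_i(t)$, the \emph{key} of site
$i$ at even time $t$.  It too receives $L$ and $\rho$.

In $\mu_i$, an even position $u$ now also counts as a slip if the arm at
time $u$ is at most $L$ and $\kappa_i(u)$ is defined and different from
$a_u$.  Settling is defined using all slips.  When computing its state
at time $t$, however, the environment counts only those even slips whose
key is computed within $t$ steps.  Bad times and rewards are defined from
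this state as before.

The environments are total for any choice of the programs $w$ and
$\kappa$.  Every slip in an infinite sequence of actions is eventually
noticed.  Thus the sequence settles in $(u,x)$ exactly when the
environment's state is eventually $(u,x)$, and the description of $V$
at~(\ref{eq:value}) remains correct.  The slips of a player can be
enumerated, and its arm does not change after its last slip.  So
$\emptyset'$ can still decide whether it settles in a given state.

Run the same oracle procedure, but also enumerate the number $i$ into
$Z$ if $v_i$ ever equals $d$.  A site of rank $d$ keeps that rank, so
this happens exactly when $\bar v_i=d$.  We require $w$ to print
numbers, as well as triples, finitely often exactly when they belong to
$Z$.  Call each printing of $i$ a \emph{tick} of site $i$.

Distribute the even times cyclically among the players.  We require
$\kappa_i(t)$ to be the result of the following race.  Run $w$ until the
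$t$th tick of site $i$, and in parallel run the owner of $t$ in $\mu_i$
until it takes its action $a_t$.  If the tick comes first, the key
is~0.  If the action comes first, the key is $1-a_t$.  The recursion
theorem, applied to one program comprising $w$ and $\kappa$, satisfies
both requirements.

If $\bar v_i\leq L$, site $i$ ticks infinitely often, so $\kappa_i$ is
total.  As reference policy take $\pi_{\bar v_i}$, altered to play the
key at even times.  If $\bar v_i=d$, take $\pi_d$ unaltered.  In both
cases the policy is total and, after any history, makes finitely many
slips and settles on arm $\bar v_i$.  Its guarantee is
$\min(\max(\bar v_i,1),L)/L\geq1/L$.  The task is again determined by
$L,\rho,i,\bar v_i$, and belongs to $\TT_n$.

Consider a player that produces infinitely many actions in every
$\mu_i$.  The earlier argument shows that it fails, unless its lost
deposit is outbid at a site with $\bar v_i=d$.  In that case it settles
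on an arm at most $L$, and site $i$ ticks only finitely often.  For all
large times $t$ that it owns, its action therefore wins the race, and
$\kappa_i(t)\neq a_t$.  It makes infinitely many slips, contradicting
the fact that it settles.
\end{proof}

\section{Complexity of reinforcement learning}

The bounds of the last two sections match.

\begin{theorem}\label{thm:main}
For all $n\geq2$ and $0<\eps<1$, with $k:=\lceil1/\eps\rceil$,
\[
\dot K_\eps(\TT_n)=kn\pm O(k\log kn),\qquad
\dot K_\eps(\TT^\tau_n)=(k-1)n\pm O(k\log kn).
\]
A randomised program that is $\eps$-competent for $\TT^\tau_n$, with the
probability taken also over its coin flips, has length at least
$(k-2)n-O(k\log kn)$.
\end{theorem}

\begin{proof}
We have $1/k\leq\eps<1/(k-1)$.  The first inequality allows us to apply
Theorem~\ref{thm:upper}.  By the second, a run that fails does not reach
$G(\mu,\pi)-\eps$.  The deterministic lower bounds therefore follow from
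Theorems~\ref{thm:fast} and~\ref{thm:slow}.  The last assertion follows
from Theorem~\ref{thm:random} if $k\geq3$ and $2^{-n}\leq1/(4k)$, and is
trivial otherwise.
\end{proof}

The error terms are of lower order whenever $\log(1/\eps)=o(n)$.  In
this range, for small $\eps$, halving the tolerance roughly doubles the
length of the agent.

At tolerance zero the length is exponential.  This is so even in
environments where no action does lasting damage, and where the largest
possible value is obtained by repeating a single action.

\begin{theorem}\label{thm:exact}
For large $n$, both $\dot K_0(\TT_n)$ and $\dot K_0(\TT^\tau_n)$ equal
$2^{n\pm O(\log n)}$.  Moreover, consider only the tasks in
$\TT^\tau_n$ with a deterministic environment and a constant reference
policy whose guarantee is~1.  A randomised program that obtains $V=1$
with probability greater than $1/2$ on each of them has length at least
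$2^{n-O(\log n)}$.
\end{theorem}

\begin{proof}
The upper bound uses optimism, in the manner of~\cite{Sunehag:12}.
Store the programs for the tasks in $\TT_n$ in order of decreasing
guarantee, using $O(n2^n)$ bits.  On history $h$, follow the reference
policy of the first task in $D(h)$, or play 0 if there is none.  In
environment $\mu_j$ we have $j\in D_\infty$ with probability at least
$1-2^{-n}$.  The agent then eventually follows $\pi_{j'}$ for some
$j'\in D_\infty$ whose guarantee is at least that of $j$.  By
Lemma~\ref{lem:test}(b), it attains this guarantee outside a null set.

For the lower bound, let $\rho\geq1$.  Let $y$ be the lexicographically
first string of length $2^\rho$ that has no shorter description on a
universal machine supplied with $\rho$ and the oracle $\emptyset'$.  It
exists by counting, and can be computed from $\rho$ with oracle
$\emptyset''$.  By (F1) and (F2) there is a fixed program $w$ which,
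given $\rho$, prints triples $(i,a,s)$ with $s\geq1$ such that
\[
y_i=a\quad\Longleftrightarrow\quad
\mbox{for every $s$, the triple $(i,a,s)$ is printed finitely often.}
\]

Define $\mu_i$ for $1\leq i\leq2^\rho$ as follows.  Time $t$ is
\emph{0-bad} if $t>1$ and $a_t\neq a_{t-1}$.  For $s\geq1$ it is
\emph{$s$-bad} if $w$ prints $(i,a_t,s)$ at step $t$.  The reward $r_t$
is 0 if, for some $s\geq0$, the number $2^s$ divides $t$ and there is an
$s$-bad time in $[\sqrt t,t]$.  Otherwise it is~1.

If for some $s$ there are infinitely many $s$-bad times, then
$V\leq1-2^{-s}$.  If not, then for every $s$ the zero rewards are
eventually confined to multiples of $2^s$, and $V=1$.  Thus $V=1$
exactly when the actions are eventually equal to $y_i$.  In particular
the constant policy $y_i$ has guarantee~1.  These tasks belong to
$\TT^\tau_n$ for a suitable $\rho=n-O(\log n)$.

Suppose that $p$ obtains $V=1$ with probability greater than $1/2$ in
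every $\mu_i$.  Given $i$, enumerate without repetition the pairs
$(t,a)$ such that $p$ takes action $a$ at time $t$ in $\mu_i$ with
probability greater than $1/2$.  Infinitely many pairs appear, and all
but finitely many have $a=y_i$.  By (F3), the string $y$ can be computed
from $p$ and $\rho$ with oracle $\emptyset'$.  Hence
$|p|\geq2^\rho-O(1)$.
\end{proof}

For these environments a table holding the right action for each one is,
up to a constant, as short as any successful agent.

\section{The limits of certification}

Legg adapted Chaitin's incompleteness argument~\cite{Chaitin:82} to show
that a formal system can certify predictors only up to a bounded
complexity \cite[Theorem 7.1]{Legg:06}.  For a system described by $f$
bits, the bound given by that argument is about $f$.  Applied to our
results, the same argument gives much smaller bounds.

\begin{corollary}
Let the theorems of a formal system $\FF$ be listed by a program of
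length $f$.  Suppose that every statement of the form ``$p$ is
$\eps$-competent for $\TT^\tau_n$'' that $\FF$ proves, for an explicitly
given agent $p$, is true.  If $\FF$ proves such a statement with
$\eps=1/k$ and $k\geq2$, then
\[
n\leq\frac{f}{k-1}+O(\log kn).
\]
If it proves one with $\eps=0$, then $n\leq\log(f+2)+O(\log n)$.
\end{corollary}

\begin{proof}
Search the theorems of $\FF$ for the first such statement with the given
$n$ and $\eps$, and act as the agent that it names.  This is a competent
agent of length $f+O(\log kn)$ in the first case and $f+O(\log n)$ in
the second.  Apply Theorems~\ref{thm:main} and~\ref{thm:exact}.
\end{proof}

Thus the range of exact competence that a theory can certify grows at
most logarithmically with the size of the theory, even for polynomial
time tasks.

\section{Discussion}

A general predictor need be scarcely longer than the most complex
sequence it has to learn.  We have shown that a general reinforcement
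learner, judged by its long run average reward against the guarantees of
simple policies, must be longer than its tasks by a factor of about
$1/\eps$.  Bounding the running time of the tasks makes prediction
trivial, but reduces this factor only by one.

The additional bits are not spent on predicting the environment, since
the lower bound persists when the environment is known and fast.  Nor
are they spent on complicated behaviour, since the reference policies in
Theorem~\ref{thm:fast} are $k$ small automata.  They are needed to
decide when to stop changing one's mind, in a world where each change is
costly and there is no bound on how late bad news may arrive.

The results depend on the criterion.  Our hard environments impose long
punishments, so the lower bounds do not apply to the quickly recovering
environments of~\cite{Farias:06,Ryabko:08}.  We have proved nothing
about discounted rewards or the upper limit of the average reward.
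Also, in the environments used for positive $\eps$, a fortunate early
choice may earn more than the reference policy guarantees.  Only in
Theorem~\ref{thm:exact} have we arranged that the reference policy is
optimal from every history.

Two quantitative questions remain.  For randomised agents on time
bounded tasks, the coefficient of $n$ lies between
$\lceil1/\eps\rceil-2$ and $\lceil1/\eps\rceil-1$, and it might be much
smaller if only the expected value had to come within $\eps$ of the
guarantee.  And when $\eps$ is exponentially small in $n$, our estimates
do not determine how the growth $n/\eps$ levels off into the exponential
length at $\eps=0$.

\end{document}
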